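\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\xin}{x_{\mathrm{in}}}

\title{Adaptive Decentralized Learning on Randomly Partitioned Data:\\ Volume Growth Replaces the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding an $\epsilon$-stationary point over a network takes order $\sqrt{\chi}\,\epsilon^{-2}$ communication rounds in the worst case, where $\chi$ is the inverse spectral gap. The lower bounds behind this rate place the data adversarially, whereas training sets are often split at random. We show that a random split changes the answer. When averages over groups of clients concentrate at the usual sampling rate, the network factor for $m$ clients becomes
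\[
\Gamma=\min_{i}\sum_{r\ge0}\sqrt{\frac1{|B(i,r)|}-\frac1m},
\]
where $B(i,r)$ is the ball of radius $r$ around client $i$. This factor is $\tilde O(\chi^{1/4})$ on every network, logarithmic on two-dimensional tori, and constant on three-dimensional tori. Our algorithm attains it for stochastic and finite-sum problems, together with the best known total sample complexities. For finite sums, an adaptive version attains it without knowing any constant of the losses. Moreover, we prove that $\Gamma$ is optimal on every connected graph up to a factor $O(\log^2m)$, and up to a constant on rings. The lower bound allows arbitrary randomized algorithms and messages of unlimited size.
\end{abstract}

\section{Introduction}
In decentralized learning \cite{lian}, $m\ge2$ clients occupy the vertices of a connected graph $G$ and talk only to their neighbors. We consider the \textbf{stochastic} problem
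\begin{equation}\label{eq:1}
\min_{x\in\R^d}F(x)=\frac1m\sum_{i=1}^mf^i(x),\qquad f^i(x)=\E_{\xi\sim\mathcal D^i}f^i(x;\xi),
\end{equation}
and the \textbf{finite-sum} problem with $N=mn$ losses,
\begin{equation}\label{eq:2}
\min_{x\in\R^d}F(x)=\frac1m\sum_{i=1}^mf^i(x),\qquad f^i(x)=\frac1n\sum_{k=1}^nf^i_k(x).
\end{equation}
The losses are $L$-smooth and may be nonconvex, and the initial optimality gap is at most $\Delta$.

Huang and Zhao \cite{hz} asked for adaptive algorithms that solve these problems with fewer samples and less communication. Their AdaMDOS and AdaMDOF combine local adaptive matrices with variance reduction and gradient tracking. In the worst case there is little room left on the communication side. Tuned methods use $\tilde O(\sqrt\chi L\Delta\epsilon^{-2})$ rounds \cite{luoye,cwl}, which matches the known lower bounds \cite{sunhong,ludesa}.

Those lower bounds put complementary parts of the objective at opposite ends of the network. The experiments in \cite{hz}, like many others, divide one dataset among the clients. If the division is random, then each local Hessian is within some $\delta\ll L$ of the global one. This similarity is known to replace $L$ by $\delta$ \cite{dane,murata,patel}, but it leaves the network factor in place. A random division gives more, however: a group of $v$ clients is within about $\delta/\sqrt v$ of the whole. This leads to our question.
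\begin{center}
\fbox{\parbox{0.88\textwidth}{\emph{How many rounds does a given network need when the data are divided at random, and can an adaptive, sample-efficient algorithm attain that number?}}}
\end{center}

\begin{table}[t]
\centering\small
\caption{Leading terms of the complexities, with samples summed over all clients. $D$ is the diameter. Rows containing $\delta$ use similarity of the data. The lower part gives the order of each network factor.}
\label{tab:1}
\medskip
\begin{tabular}{llll}
\toprule
Problem & Algorithm & Samples & Rounds\\
\midrule
Stochastic & AdaMDOS \cite{hz} & $\mathrm{poly}(\chi)\,m\epsilon^{-3}$ & $\mathrm{poly}(\chi)\,\epsilon^{-3}$\\
 & D-NSS-VR \cite{cwl} & $(\sigma/\epsilon+\sqrt m)L\Delta\epsilon^{-2}$ & $\tilde O(\sqrt\chi L\Delta\epsilon^{-2})$\\
 & Theorem \ref{th:1} & $(\sigma/\epsilon+\sqrt m)L\Delta\epsilon^{-2}$ & $\Gamma\delta\Delta\epsilon^{-2}$\\
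\midrule
Finite-sum & AdaMDOF \cite{hz} & $\mathrm{poly}(\chi)\,m\sqrt n\,\epsilon^{-2}$ & $\mathrm{poly}(\chi)\,\epsilon^{-2}$\\
 & DEAREST \cite{luoye} & $\sqrt NL\Delta\epsilon^{-2}$ & $\tilde O(\sqrt\chi L\Delta\epsilon^{-2})$\\
 & \cite{murata,patel} on a spanning tree & & $D\delta\Delta\epsilon^{-2}$\\
 & Theorem \ref{th:1} & $\sqrt NL\Delta\epsilon^{-2}$ & $\Gamma\delta\Delta\epsilon^{-2}$\\
 & Lower bound, Theorem \ref{th:3} & & $\Gamma\delta\Delta\epsilon^{-2}/\log^2m$\\
\bottomrule
\end{tabular}

\medskip
\begin{tabular}{lccc}
\toprule
 & Ring & 2D torus & 3D torus\\
\midrule
$\sqrt\chi$ and $D$ & $m$ & $\sqrt m$ & $m^{1/3}$\\
$\Gamma$ & $\sqrt m$ & $\log m$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows (see Table \ref{tab:1}).
\begin{itemize}
\item[(1)] We propose Nested-Ball Descent (NBD), which never waits for a global average after its first one. It estimates recent changes of the gradient from nearby clients, and replaces these estimates as answers arrive from larger balls.
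\item[(2)] For randomly partitioned data, NBD uses $O(D+\Gamma\delta\Delta\epsilon^{-2})$ rounds, and $\Gamma\le2\sqrt D$ on every graph. Chebyshev acceleration reduces $\chi$ to $\chi^{1/2}$ \cite{scaman}; a random partition reduces it again, to $\tilde O(\chi^{1/4})$.
\item[(3)] For finite sums we give an adaptive version, AdaNBD. It is told neither $L$, $\Delta$ and $\delta$ nor whether the partition is random. It attains the new rate on random partitions and the known worst-case rate on all others, up to logarithmic factors.
\item[(4)] We prove a lower bound for uniformly random partitions that matches $\Gamma$ on every connected graph, up to $O(\log^2m)$.
\end{itemize}

\section{Related Works}
\subsection{Decentralized Optimization}
Lower bounds with adversarially placed data appear in \cite{scaman,sunhong,ludesa}. Hessian similarity and its justification by random sampling were developed in \cite{dane,as,spag}. Nonconvex methods that exploit it with a server are given in \cite{murata,patel}. The near-optimal convex method for networks in \cite{tian} uses the similarity of single clients and retains the factor $\sqrt\chi$.

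Several works observe that the spectral gap is pessimistic for random data. They treat averaging \cite{berthier}, least squares \cite{richards} and decentralized SGD \cite{neglia,beyond}. Tyurin and Richt\'arik \cite{tyurin} organize SGD around a pivot client and its nearest neighbors when all clients can sample the \emph{same} objective. In that setting one client could solve the problem with no communication. In ours the local objectives differ, and high accuracy requires all of them. We know of no earlier characterization of the number of rounds in this case.

\subsection{Variance Reduction and Adaptive Methods}
Our estimator adds up gradient differences as in SPIDER \cite{spider}, and organizes them by scale as in nested and tree-based variance reduction \cite{snvrg,asi}. Correcting a cheap model by a hierarchy of better ones is the idea of multigrid optimization \cite{nash}. Delayed aggregation on a tree is used in RelaySum \cite{relay}. What we add is the matching of each time scale to a radius in the graph. Tuning-free methods have been studied for networks \cite{dnasa,cks} and for variance reduction \cite{jiang}. AdaNBD tests the same-sample gradient differences from which \cite{hz} builds its Barzilai--Borwein-like matrix.

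The lower bound uses a gated chain in the tradition of \cite{carmon,arjevani}. Spreading a weak signal over all losses, so that each one stays smooth, is the dense weak hiding idea of Peng, Tang and Jia \cite{peng}. We combine it with noise that sums to zero, an argument about which clients can influence a query, and a chain that interleaves all scales of the graph.

\section{Preliminaries}
\subsection{Notations}
Norms are Euclidean, and $\tilde O$ hides logarithmic factors. Let $\dist$ be the graph distance, $D$ the diameter, and $B(i,r)=\{j:\dist(i,j)\le r\}$. For a set $B$ of clients, put $F_B=|B|^{-1}\sum_{i\in B}f^i$. Define
\[
\omega(v)=\sqrt{\frac1v-\frac1m},\qquad \Gamma_i=\sum_{r\ge0}\omega(|B(i,r)|),\qquad\Gamma=\min_i\Gamma_i,\qquad S=2+\frac{L\Delta}{\epsilon^2}.
\]
For comparisons, let $W$ be a symmetric doubly stochastic matrix supported on $G$, let $\nu<1$ be its second largest singular value, and put $\chi=1/(1-\nu)$. The standard Chebyshev polynomial argument \cite{chung} gives $D=O(\sqrt\chi\log m)$. A ball of radius $r$ is either the whole graph or has at least $r+1$ vertices. Hence
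\begin{equation}\label{eq:gamma}
\Gamma_i\le\sum_{r=0}^{D-1}(r+1)^{-1/2}\le2\sqrt D=\tilde O(\chi^{1/4})\qquad\text{for every }i.
\end{equation}

An algorithm with $R$ \emph{rounds} has stages $0,\dots,R$. Within a stage, each client makes adaptive oracle calls. A call returns the value and gradient of one of that client's losses at one point. Between stages, every client may send a message to each neighbor. The graph is known, and random bits may be shared. \emph{Sample complexity} means the total number of calls.

\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{ass:1}
Every loss $f^i(\cdot;\xi)$ or $f^i_k$ has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Sampling Oracle]\label{ass:2}
In Problem \eqref{eq:1}, $\nabla f^i(x;\xi)$ has mean $\nabla f^i(x)$ and variance at most $\sigma^2$. Problem \eqref{eq:2} needs no variance bound.
\end{assumption}
\begin{assumption}[Bounded Gap]\label{ass:3}
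The initial point satisfies $F(\xin)-\inf F\le\Delta$.
\end{assumption}
Put $\mathcal X=\{x:\|x-\xin\|\le4\Delta/\epsilon\}$ and $h_0=\epsilon/(200L)$.
\begin{assumption}[Similarity Profile]\label{ass:4}
For a client $o$, called the root, the numbers $\delta_0\ge\delta_1\ge\dots\ge0$ satisfy
\[
\|\nabla(F_{B(o,r)}-F)(x)-\nabla(F_{B(o,r)}-F)(y)\|\le\delta_r\max\{\|x-y\|,h_0\}
\]
for all $r\ge0$ and $x,y\in\mathcal X$. We write $\Lambda>0$ for any upper bound on $\sum_r\delta_r$.
\end{assumption}

Assumption \ref{ass:4} excludes no instance. Since $F_B-F=(1-|B|/m)(F_B-F_{B^c})$, it always holds with $\delta_r=2L(1-|B(o,r)|/m)$. Thus one can always take $\Lambda=2LD$.

We call the data \emph{$\delta$-mixed} if the assumption holds for every root with $\delta_r=\delta\,\omega(|B(o,r)|)$. The best root then gives $\Lambda=\Gamma\delta$. At $r=0$ this is the usual similarity condition.

Random partitions are mixed. To state this, say that a dataset has \emph{width} $d_0$ if there are coordinate sets $J_1,J_2,\dots$ of size at most $d_0$, with each coordinate in at most two sets, such that every loss is a sum $\sum_e\phi_e(x_{J_e})$ of $L$-smooth terms. Every dataset satisfying Assumption \ref{ass:1} has width $d$.

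\begin{proposition}\label{pr:mix}
Let any $N$ losses of width $d_0$ be divided uniformly at random among the clients, $n$ to each. With probability at least $1-p$, the data are $\delta$-mixed with
\[
\delta=O\Big(L\sqrt{d_0\log(dNS/p)/n}\Big).
\]
\end{proposition}
The proposition covers i.i.d.\ data, by conditioning on the unordered sample. With $n=1$, it also covers arbitrary local objectives $f^1,\dots,f^m$ in either problem, provided that they are assigned to the vertices at random.

\section{Nested-Ball Decentralized Algorithms}
\subsection{NBD Algorithm for Stochastic and Finite-Sum Optimization}
The root holds the iterate and takes steps of length $h$, at a pace of $w$ rounds per step. The real number $w$ may be smaller than one.

A \emph{block of level $\ell\ge0$} is an interval $I=[s,e]=[a2^\ell,(a+1)2^\ell]$, where $a\ge0$ is an integer. It is \emph{ripe at step $t$} if $t\ge e+2^\ell-1$. Let $\mathcal P_t$ be the set of maximal ripe blocks. These tile $[0,t]$, with short blocks near $t$ and long blocks in the distant past. Level $\ell$ is served by the ball
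\[
B_\ell=B(o,r_\ell),\qquad r_\ell=\lfloor w2^{\ell-1}\rfloor .
\]
To \emph{request} a block, the root sends $x_s$ and $x_e$ down a breadth-first tree to $B_\ell$. The answers are summed on the way back. After at most $2r_\ell$ rounds the root has an unbiased estimate $y_I$ of $\nabla F_{B_\ell}(x_e)-\nabla F_{B_\ell}(x_s)$. It is formed from fresh samples as follows, where $M\ge m$ is a parameter.
\begin{itemize}
\item \emph{Short blocks, $2^\ell<\sqrt M$.} Draw $b_\ell=\lceil2^{3\ell/2}M^{1/4}\rceil$ independent losses, each from a uniformly random client of $B_\ell$. Average their gradient differences between $x_e$ and $x_s$.
\item \emph{Long blocks, $2^\ell\ge\sqrt M$.} For Problem \eqref{eq:2}, compute the difference exactly. For Problem \eqref{eq:1}, average $\lceil c_\ell/|B_\ell|\rceil$ sampled differences from each client of $B_\ell$, where $c_\ell=2^{\ell/2}M^{3/4}$.
\end{itemize}

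\begin{algorithm}[ht]
\caption{Nested-Ball Descent (NBD)}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0=\xin$ and parameters $h,w,M,T$.
\STATE Gather $u_0=\nabla F(x_0)$ at the root. For Problem \eqref{eq:1}, estimate it with $\lceil M/m\rceil$ samples per client. Then start counting rounds.
\FOR{$t=0,\dots,T-1$}
\STATE Request every block with right end $t$.
\STATE Wait until $\lfloor wt\rfloor$ rounds have elapsed.
\STATE $u_t=u_0+\sum_{I\in\mathcal P_t}y_I$.
\STATE $x_{t+1}=x_t-hu_t/\|u_t\|$, with $0/0=0$.
\ENDFOR
\STATE \textbf{Output:} broadcast a uniformly random $\hat x\in\{x_0,\dots,x_{T-1}\}$.
\end{algorithmic}
\end{algorithm}

The reason for this design is simple. A step taken about $r$ rounds ago is accounted for by a ball of radius about $r$, so it contributes a bias of about $\delta_rh$. There are $1/w$ steps per round, so the total bias is about $\Lambda h/w$.

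\subsection{AdaNBD Algorithm for Finite-Sum Optimization}
NBD uses $L$ to set the step length and $\Lambda$ to set the pace. Overestimating $L$ wastes samples, while overestimating $\Lambda$ wastes rounds. When descent fails, Algorithm \ref{alg:2} therefore finds a failed step $t$ and determines which estimate is responsible. For $I=[s,e]$, let
\[
q_I=\max_{i,k}\|\nabla f^i_k(x_e)-\nabla f^i_k(x_s)\|.
\]
The estimate $\hat L$ passes its test at step $t$ if
\begin{equation}\label{eq:test}
\begin{gathered}
q_I\le\hat L(e-s)h\quad\text{for all }I=[s,e]\in\mathcal P_t,\\
F(x_{t+1})\le F(x_t)+\langle\nabla F(x_t),x_{t+1}-x_t\rangle+\hat Lh^2/2 .
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Adaptive Nested-Ball Descent (AdaNBD)}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0=\xin$, accuracy $\epsilon$, $p\in(0,1)$, and positive guesses $\hat L=L_0$, $\hat\Lambda=\Lambda_0$.
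\LOOP
\STATE Start NBD from $x_0$ with $h=\epsilon/(100\hat L)$, $w=\hat\Lambda/\hat L$, $M=N$ and no horizon. For the $a$-th short block of the whole execution, multiply $b_\ell$ by $\lceil8\log(4a^2/p)\rceil$.
\STATE Call $t$ \emph{good} if $F(x_t)\le F(x_0)-t\epsilon h/2$. Pause to evaluate $F(x_{t'})$ at $t'=1,2,4,\dots$, and stop at the first $t'$ that is not good.
\STATE By bisection on $[\lfloor t'/2\rfloor,t']$, find a good $t$ such that $t+1$ is not good.
\STATE If $\|\nabla F(x_t)\|\le\epsilon$, broadcast and \textbf{return} $x_t$.
\STATE If \eqref{eq:test} holds, double $\hat\Lambda$. Otherwise double $\hat L$. Set $x_0\leftarrow x_t$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We state the guarantees of the two algorithms and then the lower bound. The proofs are in the Appendix.

\subsection{Convergence Properties of NBD}
\begin{theorem}\label{th:1}
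Under Assumptions \ref{ass:1}--\ref{ass:4}, take $h=\epsilon/(100L)$, $w=\Lambda/L$ and $T=\lceil400L\Delta/\epsilon^2\rceil$. Take $M=m+(200\sigma/\epsilon)^2$ for Problem \eqref{eq:1} and $M=N$ for Problem \eqref{eq:2}. Then Algorithm \ref{alg:1} satisfies $\E\|\nabla F(\hat x)\|\le\epsilon$ and uses at most
\[
3D+\frac{400\Lambda\Delta}{\epsilon^2}\ \text{ rounds}\qquad\text{and}\qquad O\Big(M+\frac{\sqrt ML\Delta}{\epsilon^2}\Big)\ \text{ oracle calls}.
\]
Each link carries $O(1)$ vectors per round on average. For $\delta$-mixed data and the best root, the number of rounds is $O(D+\Gamma\delta\Delta\epsilon^{-2})$.
\end{theorem}

\begin{remark}
The diameter enters only additively. By \eqref{eq:gamma}, any root gives a leading term $\tilde O(\chi^{1/4}\delta\Delta\epsilon^{-2})$ on mixed data. For arbitrary data, $\Lambda=2LD$ recovers $\tilde O(\sqrt\chi L\Delta\epsilon^{-2})$. The finite-sum sample bound is the optimal one for $L$-smooth losses on a single machine \cite{spider,peng}.
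\end{remark}

\begin{remark}
Adaptive matrices as in \cite{hz} can be used. Suppose that $\rho I\preceq A_t\preceq\kappa\rho I$, and normalize $g_t=A_t^{-1}u_t$ instead of $u_t$ in line 7. Then $\langle u_t,g_t\rangle$ is at least $\rho\|g_t\|^2$ and at least $\|u_t\|^2/(\kappa\rho)$, hence at least $\|u_t\|\|g_t\|/\sqrt\kappa$. The same proof gives $\E\|\nabla F(\hat x)\|\le\sqrt\kappa\,\epsilon$.
\end{remark}

\subsection{Convergence Properties of AdaNBD}
\begin{theorem}\label{th:2}
Consider Problem \eqref{eq:2} under Assumptions \ref{ass:1}, \ref{ass:3} and \ref{ass:4}, with $L\ge L_0$ and $\Lambda\ge\Lambda_0$. Let $P=3+\log_2\frac{L\Lambda}{L_0\Lambda_0}$. With probability at least $1-p$, Algorithm \ref{alg:2} returns a point with gradient norm at most $\epsilon$ after
\[
O\Big(\frac{\Lambda\Delta}{\epsilon^2}+DP\log S\Big)\ \text{ rounds}\qquad\text{and}\qquad O\Big(\frac{\sqrt NL\Delta}{\epsilon^2}\log\frac Sp+NP\log S\Big)\ \text{ oracle calls}.
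\]
\end{theorem}
Thus adaptivity costs only a constant factor in the leading communication term. The initial guesses can be very small, since they enter only logarithmically and only in the additive terms.

\subsection{Lower Bound on Every Network}
Let $v^*(r)=\max_i|B(i,r)|$ and $K=\lceil\log_2m\rceil$.

\begin{theorem}\label{th:3}
There is a universal constant $c>0$ with the following property. Fix a connected graph, integers $n,Q\ge1$, and $L,\Delta,\epsilon>0$. Put $\delta=L/\sqrt n$ and $H=c\,\delta\Delta/\epsilon^2$. Consider a randomized algorithm with $R$ rounds, arbitrary messages, and at most $Q$ calls per client per stage. Suppose that
\begin{itemize}
\item[(a)] $R<(r+1)\lfloor H\omega(v^*(r))\rfloor$ for some $r\ge0$, or
\item[(b)] $H\ge K2^K$ and $R<\Gamma H/(8K^2)$.
\end{itemize}
Then there is a dataset of $N$ losses that satisfies Assumptions \ref{ass:1} and \ref{ass:3}, has width $d_0=O(\log(NQS))$ and dimension at most $d_0S$, and has the following property. With probability at least $3/4$ over a uniformly random partition and the algorithm's random bits, the data are $\delta$-mixed and every client's output $\hat x$ has $\|\nabla F(\hat x)\|\ge2\epsilon$.
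\end{theorem}

\begin{remark}
Once $H\ge K2^K$, the additive $D$ in Theorem \ref{th:1} is dominated by the other term. On every graph, the optimal number of rounds for $\delta$-mixed data with $L\ge\delta\sqrt n$ therefore lies between
\[
\Omega\Big(\frac{\Gamma\delta\Delta}{\epsilon^2\log^2m}\Big)\qquad\text{and}\qquad O\Big(\frac{\Gamma\delta\Delta}{\epsilon^2}\Big).
\]
Part (a) removes the logarithms in important cases. On a ring, $r=\lfloor m/8\rfloor$ gives $\Theta(\sqrt m\,\delta\Delta\epsilon^{-2})$, so the exponent in $\chi^{1/4}$ is optimal. On a three-dimensional torus, $r=0$ gives $\Theta(\delta\Delta\epsilon^{-2})$, the same order as on the complete graph. Taking $n=1$ gives the lower bound for Problem \eqref{eq:1}, even without noise.
\end{remark}

\begin{remark}
The bounds also meet on a class defined without any similarity assumption. For randomly partitioned $L$-smooth datasets of logarithmic width, Proposition \ref{pr:mix} and Theorems \ref{th:1} and \ref{th:3} give $\tilde\Theta\big(\Gamma L\Delta/(\sqrt n\,\epsilon^2)\big)$ rounds for small $\epsilon$.
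\end{remark}

\section{Conclusion}
For randomly partitioned data, the cost of communication is governed by how fast balls grow in the network. We identified the relevant quantity on every graph up to logarithms, and attained it with sample-efficient algorithms, one of which needs no tuning.

The results have limits. The algorithms use a root and a tree, and clients near the root compute more than others, so the sample bounds concern total work. We do not know whether the factor $\sqrt{d_0}$ from Proposition \ref{pr:mix} is necessary in the round complexity, and that proposition gives no gain when $d_0\gtrsim N$. A logarithmic gap remains on the two-dimensional torus. We report no experiments.

\appendix
\section{Appendix}
We use two standard inequalities. If $\bar X$ is the mean of $b$ real values in $[-a,a]$, drawn independently or without replacement, then \cite{hoeffding}
\begin{equation}\label{eq:hoef}
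\Pr(\bar X-\E\bar X>za)\le e^{-bz^2/2}.
\end{equation}
If $\bar Y$ is the mean of $b$ independent vectors of norm at most $a$, then \cite{pinelis}
\begin{equation}\label{eq:pin}
\Pr(\|\bar Y-\E\bar Y\|>za)\le2e^{-bz^2/8}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{pr:mix}]
There are at most $2d$ nonempty sets $J_e$. Let $\mathcal A$ consist of all balls and their nonempty complements, so that $|\mathcal A|\le2m^2$. For $A\in\mathcal A$, let $g_{A,e}$ be the gradient of the $e$-th term of $F_A-F$. It is $2L$-Lipschitz.

Put $h_1=h_0/\sqrt{2d}$ and $\eta=h_1/\sqrt N$. For each $e$, take an $\eta$-net of the projection of $\mathcal X$ onto $J_e$, of size at most $Z=(1+8\Delta/(\epsilon\eta))^{d_0}$. Also take a $\frac12$-net of the unit sphere in these coordinates, of size at most $5^{d_0}$. Set
\[
\iota=\log(4dm^25^{d_0}Z^2/p)=O(d_0\log(dNS/p)),\qquad z_A=\sqrt{2\iota/(n|A|)}.
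\]
The clients in $A$ hold $n|A|$ losses drawn without replacement. Apply \eqref{eq:hoef} in each direction of the sphere net. By a union bound, with probability at least $1-p$,
\[
\|g_{A,e}(x)-g_{A,e}(y)\|\le2z_AL\|x-y\|
\]
for all $A$, $e$ and net points $x,y$. For arbitrary $x,y$ in the projection, the left side is then at most
\[
2z_AL(\|x-y\|+2\eta)+4L\eta\le8z_AL(\|x-y\|+h_1),
\]
because $z_A\ge N^{-1/2}$. Each coordinate belongs to at most two sets. Hence, for $x,y\in\mathcal X$,
\begin{align*}
\|\nabla(F_A-F)(x)-\nabla(F_A-F)(y)\|^2
&\le256z_A^2L^2\sum_e\big(\|x_{J_e}-y_{J_e}\|^2+h_1^2\big)\\
&\le\big(28z_AL\max\{\|x-y\|,h_0\}\big)^2 .
\end{align*}
Let $B$ be a ball of size $v<m$. If $v\le m/2$, use $A=B$ and $v^{-1/2}\le\sqrt2\,\omega(v)$. Otherwise use $A=B^c$, the identity $F_B-F=-\frac{m-v}v(F_A-F)$, and $\sqrt{m-v}/v\le\sqrt2\,\omega(v)$. In both cases $\delta=56L\sqrt{\iota/n}$ suffices.
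\end{proof}

\subsection{Convergence Analysis of NBD}
\begin{lemma}\label{lem:blocks}
\emph{(i)} $\mathcal P_t$ tiles $[0,t]$ and has at most two blocks of each level.
\emph{(ii)} Each $y_I$ reaches the root by the time it is needed.
\emph{(iii)} $\sum_{\ell\ge0}2^\ell\delta_{r_\ell}\le4\Lambda/w$.
\emph{(iv)} The blocks with right end at most $t$ cost at most $28\sqrt M\,t$ calls, and at most $wt$ of them require communication.
\end{lemma}
\begin{proof}
(i) Ripe blocks lie in $[0,t]$, and all unit blocks there are ripe. Two blocks are nested or have disjoint interiors, so the maximal ones tile $[0,t]$. Let a maximal ripe block have level $\ell$ and right end $e$. Its parent ends no later than $e+2^\ell$ and is not ripe. Hence $t+1-3\cdot2^\ell<e\le t+1-2^\ell$, which leaves at most two multiples of $2^\ell$.

(ii) A block ending at $e$ is requested after $\lfloor w(e-1)\rfloor$ rounds. It is not needed until $\lfloor w(e-1+2^\ell)\rfloor$ rounds have elapsed. The difference is at least $\lfloor w2^\ell\rfloor\ge2r_\ell$.

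(iii) By monotonicity, $w2^{\ell-2}\delta_{r_\ell}\le\int_{w2^{\ell-2}}^{w2^{\ell-1}}\delta_{\lfloor z\rfloor}\,dz$. These integrals sum to at most $\Lambda$.

(iv) There are at most $t2^{-\ell}$ such blocks of level $\ell$. A short block costs $2b_\ell\le4\cdot2^{3\ell/2}M^{1/4}$ calls. A long block costs at most $4c_\ell$ calls in either problem, since $c_\ell\ge M\ge m$. Thus level $\ell$ costs at most
\[
4t\sqrt M\,\min\{2^\ell/\sqrt M,\ \sqrt M/2^\ell\}^{1/2}.
\]
Each of the two geometric series sums to less than $3.5$. Finally, $r_\ell\ge1$ requires $2^\ell\ge2/w$, and $\sum_{2^\ell\ge2/w}t2^{-\ell}\le wt$.
\end{proof}

For a block $I=[s,e]$ of level $\ell$, define its sampling error
\[
\zeta_I=y_I-\big(\nabla F_{B_\ell}(x_e)-\nabla F_{B_\ell}(x_s)\big).
\]
Also put $E_t=\|u_t-\nabla F(x_t)\|$.

\begin{lemma}\label{lem:error}
If $h\ge h_0$ and $x_0,\dots,x_t\in\mathcal X$, then
\begin{gather}
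E_t\le E_0+\frac{8\Lambda h}w+\sum_{I\in\mathcal P_t}\|\zeta_I\|,\label{eq:error}\\
\langle\nabla F(x_t),x_{t+1}-x_t\rangle\le-h\|\nabla F(x_t)\|+2hE_t.\label{eq:descent}
\end{gather}
\end{lemma}
\begin{proof}
Telescope $\nabla F(x_t)-\nabla F(x_0)$ over $\mathcal P_t$. A block $[s,e]$ of level $\ell$ contributes to $u_t-\nabla F(x_t)$ the vector
\[
\zeta_I+\nabla(F_{B_\ell}-F)(x_e)-\nabla(F_{B_\ell}-F)(x_s).
\]
Since $\|x_e-x_s\|\le2^\ell h$, Assumption \ref{ass:4} bounds its norm by $\|\zeta_I\|+2^\ell h\delta_{r_\ell}$. Parts (i) and (iii) of Lemma \ref{lem:blocks} give \eqref{eq:error}. The left side of \eqref{eq:descent} is at most $-h\|u_t\|+hE_t$, and $\|u_t\|\ge\|\nabla F(x_t)\|-E_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
For Problem \eqref{eq:2}, read $\sigma$ as $0$ below. Since $(T-1)h\le4\Delta/\epsilon$, the points $x_0,\dots,x_{T-1}$ lie in $\mathcal X$. The endpoints of a block are fixed before its samples are drawn. Conditioning on them gives
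\begin{align*}
\E\|\zeta_I\|&\le\frac{L2^\ell h}{\sqrt{b_\ell}}\le Lh\Big(\frac{2^\ell}{\sqrt M}\Big)^{1/4}&&\text{for a short block},\\
\E\|\zeta_I\|&\le\frac{2\sigma}{\sqrt{c_\ell}}=\frac{2\sigma}{\sqrt M}\Big(\frac{\sqrt M}{2^\ell}\Big)^{1/4}&&\text{for a long block}.
\end{align*}
We also have $\E E_0\le\sigma/\sqrt M$. There are at most two blocks per level, and $\sum_{a\ge0}2^{-a/4}<6.3$. Hence \eqref{eq:error} gives
\[
\E E_t\le21Lh+27\sigma/\sqrt M .
\]
By smoothness and \eqref{eq:descent},
\[
F(x_{t+1})\le F(x_t)-h\|\nabla F(x_t)\|+2hE_t+Lh^2/2 .
\]
Summing over $t$ yields
\[
\E\|\nabla F(\hat x)\|\le\frac\Delta{Th}+42.5Lh+\frac{54\sigma}{\sqrt M}\le(0.25+0.425+0.27)\epsilon<\epsilon .
\]
The loop takes at most $w(T-1)\le400\Lambda\Delta/\epsilon^2$ rounds. Initialization and output take at most $3D$ rounds and $2M$ calls. The remaining claims follow from Lemma \ref{lem:blocks}(iv), since a request sends at most three vectors over each link.
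\end{proof}

\subsection{Convergence Analysis of AdaNBD}
\begin{proof}[Proof of Theorem \ref{th:2}]
The number $q_I$ is determined before $I$ is sampled. By \eqref{eq:pin}, the $a$-th short block violates
\begin{equation}\label{eq:good}
\|\zeta_I\|\le q_I/\sqrt{b_\ell}
\end{equation}
with probability at most $p/(2a^2)$. Thus \eqref{eq:good} holds for all short blocks with probability at least $1-p$. We work on this event. Long blocks and $u_0$ have no sampling error.

Call one pass through the loop a phase. Every phase ends, because $F$ is bounded below. Let $t$ be its selected index, and let $\Delta'=F(x_0)-F(x_t)$ be its decrease. Then
\begin{equation}\label{eq:phase}
th\le2\Delta'/\epsilon,\qquad t'-1\le2t\le400\hat L\Delta'/\epsilon^2 .
\end{equation}
The numbers $\Delta'$ are nonnegative and sum to at most $\Delta$. So in every phase, $x_0,\dots,x_t$ are within $2\Delta/\epsilon$ of $\xin$, and hence lie in $\mathcal X$.

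Test \eqref{eq:test} holds whenever $\hat L\ge L$. Therefore $\hat L\le2L$ throughout, and $h\ge h_0$.

Suppose that a phase doubles $\hat\Lambda$ although $\hat\Lambda\ge\Lambda$. Then \eqref{eq:test} holds and $\|\nabla F(x_t)\|>\epsilon$. By \eqref{eq:error}, \eqref{eq:good} and the geometric sum used above,
\[
E_t\le8\hat Lh+13\hat Lh=0.21\epsilon .
\]
Now \eqref{eq:test} and \eqref{eq:descent} give
\[
F(x_{t+1})-F(x_t)\le(-1+0.42+0.005)\epsilon h<-\epsilon h/2 .
\]
Since $t$ is good, $t+1$ would be good too, a contradiction. Therefore $\hat\Lambda\le2\Lambda$ throughout, and there are at most $P$ phases.

By \eqref{eq:phase}, the NBD loops take $\sum w(t'-1)\le800\Lambda\Delta/\epsilon^2$ rounds in all, and $\sum(t'-1)\le800L\Delta/\epsilon^2$. They request $O(S)$ blocks, so every batch multiplier is $O(\log(S/p))$. Lemma \ref{lem:blocks}(iv) gives the leading sample term. In each phase, initialization, checkpoints, bisection and the test use $O(\log S)$ global evaluations. Each costs $O(D)$ rounds and $O(N)$ calls.
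\end{proof}

\subsection{Proof of the Lower Bound}
We build a chain of $T$ hidden vectors. Each is weakly encoded in every loss, and can be read only at points that reveal knowledge of the previous one. Its difficulty is set by a number $z_t\in(0,1]$. We require
\begin{equation}\label{eq:admissible}
z_t\ge z_{t-1}/2\quad(2\le t\le T),\qquad\sum_{t=1}^T1/z_t\le H,
\end{equation}
and choose the sequence at the end. In this subsection, $x=(x_1,\dots,x_T)$ has components $x_t\in\R^q$, and $\xin=0$.

\paragraph{Construction.}
Fix a smooth, radially nonincreasing function $\psi:\R^q\to[0,1]$ that equals $1$ on $\|y\|\le\frac14$ and $0$ on $\|y\|\ge\frac12$. Let $\pi(y)=\varphi(\|y\|)y/\|y\|$, where $\varphi$ is smooth, $\varphi(s)=s$ on $[0,2]$, $0\le\varphi'\le1$, and $\varphi$ is constant on $[3,\infty)$. Then $\|\pi\|\le3$ and $\pi$ is $1$-Lipschitz. With the radial profiles fixed, the first two derivatives of $\psi$ and $\pi$ have operator norms bounded independently of $q$.

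Independently for each $t$, draw $a_t$ uniformly from $\{\pm q^{-1/2}\}^q$, and draw independent vectors $g_{t,1},\dots,g_{t,N}\sim\mathcal N(0,I/q)$, with average $\bar g_t$. For a universal constant $C_0\ge1$ specified below, set
\[
\alpha_t=\frac{z_t}{4\sqrt n},\qquad\theta_{t,k}=\alpha_ta_t+g_{t,k}-\bar g_t,\qquad\beta=\frac L{4C_0},\qquad\lambda_t=\frac{8\epsilon}{\beta\alpha_t}.
\]
Write $y_t=x_t/\lambda_t$, $\psi_0=1$ and $\psi_t=\psi(y_t-a_t)$. The $k$-th loss is
\begin{equation}\label{eq:hard}
f_k(x)=\beta\sum_{t=1}^T\lambda_t^2\Big[\frac{\alpha_t}2\|y_t\|^2-\psi_{t-1}\big(\langle\theta_{t,k},\pi(y_t)\rangle+3\alpha_t\big)\Big].
\end{equation}
Each client receives $n$ consecutive losses. The noise sums to zero, so $F$ is given by \eqref{eq:hard} with $\alpha_ta_t$ in place of $\theta_{t,k}$.

A point \emph{opens gate $t\ge1$} if $\|y_t-a_t\|<\frac12$. Every point opens gate $0$. At a point that does not open gate $t$, both $\psi_t$ and its gradient vanish.

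\begin{lemma}\label{lem:hard}
Take $c=1/(6144C_0)$ in the definition of $H$.
\emph{(i)} $F(0)-\inf F\le\Delta$, and $\|\nabla F(x)\|\ge2\epsilon$ unless $x$ opens gate $T$.
\emph{(ii)} With probability at least $1-T(N+m^2)e^{-q/2}$, the losses are $L$-smooth, the dataset has width $2q$, and the data are $\delta$-mixed.
\end{lemma}
\begin{proof}
(i) We have $F(0)\le0$, and
\[
-\inf F\le6\beta\sum_t\alpha_t\lambda_t^2=\frac{6144C_0\epsilon^2}\delta\sum_t\frac1{z_t}\le\Delta .
\]
If $x$ does not open gate $T$, let $t$ be the first index with $\|y_t-a_t\|>\frac14$. Then $\psi_{t-1}=1$. Since $\psi$ is radially nonincreasing and $\langle a_{t+1},\pi(y_{t+1})\rangle+3\ge0$,
\[
\nabla_{x_t}F(x)=8\epsilon\big[y_t-\pi'(y_t)^\top a_t+\mu(y_t-a_t)\big]
\]
for some $\mu\ge0$. Here $\pi'$ is the Jacobian, and $\mu=0$ if $t=T$. If $\|y_t\|\le2$, the bracket equals $(1+\mu)(y_t-a_t)$, whose norm exceeds $\frac14$. If $\|y_t\|>2$, then $\mu=0$ and the bracket has norm at least $1$.

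(ii) By \eqref{eq:admissible}, $\lambda_t\le2\lambda_{t-1}$. Hence, whenever $\|v_t\|\le1$ and $|s_t|\le1$, the function
\[
\lambda_t^2\psi_{t-1}\big(\langle v_t,\pi(y_t)\rangle+s_t\big)
\]
of $(x_{t-1},x_t)$ has a Hessian bounded by a universal constant. Terms whose indices have the same parity involve disjoint variables. So there is a universal $C_0\ge1$ such that each term and their sum are $C_0$-smooth.

For a set $A$ of losses, the average of $g_{t,k}-\bar g_t$ over $k\in A$ is $\mathcal N(0,(|A|^{-1}-N^{-1})I/q)$. By Gaussian concentration, its norm exceeds $2\sqrt{|A|^{-1}-N^{-1}}$ with probability at most $e^{-q/2}$. Exclude this for every $t$, for every singleton, and for the losses held by every ball. Then $\|\theta_{t,k}\|\le3$. So each $f_k$, and each of its terms, is smooth with constant $\beta(3C_0+1)\le L$. The pairs $(x_{t-1},x_t)$ give width $2q$. For a ball $B$, the function $F_B-F$ is smooth with constant $2C_0\beta\,\omega(|B|)/\sqrt n\le\delta\,\omega(|B|)$.
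\end{proof}

Put $\omega(0)=\infty$, and let $V_t\in\{0,\dots,m-1\}$ be the largest $v$ with $\omega(v)\ge z_t$. To \emph{read} a client means to see the $n$ vectors $\theta_{t,k}$ belonging to its losses.

\begin{lemma}\label{lem:guess}
Fix $t$. A procedure adaptively reads at most $V_t$ clients, has side information independent of $(a_t,g_{t,1},\dots,g_{t,N})$, and outputs $y\in\R^q$. Then $\Pr(\|y-a_t\|<\frac12)\le e^{-q/25}$.
\end{lemma}
\begin{proof}
Given $a_t$, the clients are exchangeable. We may therefore assume that the procedure reads exactly the first $V_t$ clients. Suppose $V_t\ge1$. The mean of the vectors read is
\[
\alpha_ta_t+\mathcal N\Big(0,\frac{\omega(V_t)^2}{nq}I\Big).
\]
The deviations of these vectors from their mean are independent of that mean and of $a_t$ jointly. Thus each coordinate of $a_t$ is observed through independent Gaussian noise, with signal-to-noise ratio $\alpha_t\sqrt n/\omega(V_t)\le\frac14$. The Bayes guess of its sign is correct with probability less than $0.6$. This also holds when $V_t=0$.

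Given the observations, the coordinates of $a_t$ are independent, and the Bayes guess maximizes each success probability. So the number of correct signs of any guess is stochastically dominated by $\mathrm{Bin}(q,0.6)$. If $\|y-a_t\|<\frac12$, fewer than $q/4$ signs of $y$ are wrong, because each wrong sign contributes at least $1/q$ to $\|y-a_t\|^2$. By Hoeffding's inequality, this has probability at most $e^{-2(0.15)^2q}\le e^{-q/25}$.
\end{proof}

For $z>0$, define
\[
\rad(i,z)=\min\{r\ge0:\omega(|B(i,r)|)<z\}.
\]
This is also the number of radii $r$ with $\omega(|B(i,r)|)\ge z$. Inclusion of balls gives
\begin{equation}\label{eq:lip}
\rad(i,z)\le\dist(i,j)+\rad(j,z).
\end{equation}
We count each client's output as one more query in stage $R$.

\begin{lemma}\label{lem:path}
With probability at least $1-Tm(R+1)(Q+1)e^{-q/25}$, the following holds. If some query opens gate $T$, then there are clients $i_0,\dots,i_T$ and stages $0\le s_0\le\dots\le s_T\le R$ such that
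\begin{equation}\label{eq:path}
s_t-s_{t-1}\ge\dist(i_t,i_{t-1})\ge\rad(i_t,z_t)\qquad(1\le t\le T).
\end{equation}
\end{lemma}
\begin{proof}
Index the query slots by client, stage, and position within the stage. The \emph{past} of a slot of client $i$ in stage $s$ consists of the earlier slots of $i$ in that stage, together with all slots of clients $j$ in stages $s'<s$ with $s'+\dist(i,j)\le s$. This relation is a strict partial order. A query is determined by the random bits and by the responses in its past.

For each $t\ge1$ and each slot, define a guess of $a_t$ as follows. The side information consists of the algorithm's random bits and all variables $a_{t'},g_{t',k}$ with $t'\ne t$. Simulate the past of the slot in a compatible order, using the losses \eqref{eq:hard} with $\psi_t$ replaced by zero. These modified losses involve $a_t$ only through the vectors $\theta_{t,k}$, and those matter only at queries that open gate $t-1$. Read a client when it first makes such a query. If this would require reading more than $V_t$ clients, abort and guess $0$. Otherwise, guess the component $y_t$ of the query made in the slot itself.

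By Lemma \ref{lem:guess} and a union bound, with the stated probability no guess is within distance less than $\frac12$ of its target. Assume this event.

Suppose that, in the true execution, client $i$ opens gate $t$ in a slot of stage $s$. Among this slot and its past, choose a minimal slot that opens gate $t$. No query in the past of the chosen slot opens gate $t$. Its simulation therefore agrees with the true execution for as long as it runs. The simulation must have aborted, since otherwise its guess would have succeeded. Hence more than $V_t$ distinct clients open gate $t-1$ in the past of the original slot.

Let $j$ be the one farthest from $i$, and let $s'$ be the stage in which it does so. Then $s-s'\ge\dist(i,j)$. The ball $B(i,\dist(i,j))$ has more than $V_t$ clients, so $\dist(i,j)\ge\rad(i,z_t)$. Applying this for $t=T,T-1,\dots,1$ gives \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
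In each case we choose a sequence satisfying \eqref{eq:admissible} for which \eqref{eq:path} is impossible within $R$ rounds.

\emph{Case (a).} Take $z_t=z=\omega(v^*(r))$ for all $t$, and $T=\lfloor Hz\rfloor$. The hypothesis implies $z>0$ and $T\ge1$. Every client has $\rad(i,z)\ge r+1$. So \eqref{eq:path} would force $R\ge(r+1)T$.

\emph{Case (b).} Different parts of the graph may be efficient at different scales, so we interleave all scales. Define words
\[
\Sigma_1=(1),\qquad\Sigma_\ell=\Sigma_{\ell-1}\,\Sigma_{\ell-1}\,(\ell)\quad(2\le\ell\le K).
\]
Concatenate $\lfloor H/(K2^K)\rfloor$ copies of $\Sigma_K$, and set $z_t=2^{-\ell}$ if the $t$-th letter is $\ell$. Consecutive letters increase by at most one. One copy of $\Sigma_K$ contains the letter $\ell$ exactly $2^{K-\ell}$ times, and so contributes $K2^K$ to $\sum1/z_t$. Thus \eqref{eq:admissible} holds.

Every nonzero value of $\omega$ on $\{1,\dots,m\}$ lies in $(1/m,1)\subseteq(2^{-K},1)$. Grouping the terms of $\Gamma_i$ by dyadic size gives
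\begin{equation}\label{eq:dyadic}
\Gamma\le\Gamma_i\le\sum_{\ell=1}^K2^{1-\ell}\rad(i,2^{-\ell})\qquad\text{for every }i.
\end{equation}

Suppose that \eqref{eq:path} holds. If a copy of $\Sigma_\ell$ occupies positions $a+1,\dots,b$, call $s_b-s_a$ its duration. Its last letter is $\ell$. For every position $t$ in this copy, \eqref{eq:lip} and \eqref{eq:path} give
\[
\rad(i_t,2^{-\ell})\le\dist(i_t,i_b)+\rad(i_b,2^{-\ell})\le2(s_b-s_a).
\]
Fix a copy of $\Sigma_K$, of duration $\tau$. Let $t$ be uniform among its positions carrying the letter $1$. The copy of $\Sigma_\ell$ containing $t$ is uniform among $2^{K-\ell}$ disjoint copies, so its expected duration is at most $2^{\ell-K}\tau$. Averaging \eqref{eq:dyadic} at $i=i_t$ gives
\[
\Gamma\le\sum_{\ell=1}^K2^{1-\ell}\cdot2\cdot2^{\ell-K}\tau=4K2^{-K}\tau .
\]
Summing the durations of all copies of $\Sigma_K$ would then give
\[
R\ge\Big\lfloor\frac H{K2^K}\Big\rfloor\frac{2^K\Gamma}{4K}\ge\frac{\Gamma H}{8K^2},
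\]
contrary to the hypothesis.

\emph{Conclusion.} In both cases $T\le H\le S$ and $R\le mH$. We can therefore choose $q=O(\log(NQS))$ so that the failure probabilities in Lemmas \ref{lem:hard} and \ref{lem:path} sum to at most $\frac14$. Outside these failures, the instance has all the required properties and no output opens gate $T$. By Lemma \ref{lem:hard}(i), every output then has gradient norm at least $2\epsilon$.

Finally, the joint law of $(f_1,\dots,f_N)$ is invariant under permutations. The same statement therefore holds after an independent uniform permutation of the losses. By averaging, some fixed dataset has this property with probability at least $3/4$ over the permutation and the algorithm's random bits.
\end{proof}

\end{document}
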